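# On the Undecidability of Graph Selection for Path-Complete Barrier Functions of Fixed Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** A path-complete barrier function proves the safety of a switched system by attaching one function to each node of a finite graph. Anand, Jungers, Zamani and Allgöwer determined which graphs are sound and when one graph is uniformly less conservative than another, with a view to choosing graphs systematically. We show that no algorithm can make this choice exactly. For every fixed degree $D\ge2$, it is undecidable whether some path-complete graph carries a polynomial barrier function of degree at most $D$, and the smallest such graph obeys no computable size bound. This holds for two linear modes in a fixed dimension, with fixed concentric spheres bounding the initial and unsafe sets. It holds even when every trajectory vanishes after a fixed number of steps and the system is safe with a fixed margin. The matrices are rational for $D\le3$ and real algebraic otherwise. It is also undecidable whether any graph improves on a common barrier function of the same degree. These results concern exact feasibility, and for quadratic functions this restriction is unavoidable: the infimal certifiable radius of an exponentially stable system can be computed to any precision.

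## 1. Introduction

A barrier function [3] certifies that a dynamical system never travels from an initial set to an unsafe set. For switched systems, a single barrier function from a given template may not exist even when the system is safe. Path-complete barrier functions [1, 2] use several functions instead, linked by inequalities along the edges of a labeled graph.

Once the graph and a polynomial degree are fixed, the existence of such a certificate is decidable. For quadratic functions and the specifications considered here, it is a semidefinite feasibility problem. The remaining task is to choose the graph, and this paper studies the limits of that task.

**Related Literature.** Path-complete graphs were introduced for stability analysis in [4] and brought to safety verification in [2]. Our starting point is [1]. There, path-completeness is shown to be necessary for soundness, and simulation between graphs is shown to characterize their ordering over all systems and templates. These results compare given graphs. They do not say whether a suitable graph exists for a given system, or how large it must be. For stability, Ninite and Jungers [5] refine graphs iteratively and give a sufficient condition for a graph to be optimal, without a termination guarantee.

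The closest negative results concern invariants of programs. Fijalkow et al. [8] proved that the existence of a separating semilinear invariant is undecidable for two matrices, and their proof covers robustly safe instances. Monniaux proved undecidability for convex polyhedral invariants, first with polynomial guards [9] and recently with linear guards [10]. Boundedness of matrix products [6] and stability of piecewise affine systems [7] are undecidable as well. All these reductions store a computation in arbitrarily long trajectories. They do not apply to systems whose trajectories vanish after a fixed number of steps, for which safety is a finite check.

**Contributions.** We prove that graph selection is undecidable even for such nilpotent systems, for every fixed polynomial degree $D\ge2$. Consequently, no computable function of the system bounds the number of nodes needed. Nor can one decide whether the one-node graph is already optimal. We complement this with an approximation theorem for quadratic functions and exponentially stable systems. It shows that, in that setting, the problem becomes decidable as soon as any positive tolerance on the radius is allowed.

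Our reduction stores the computation in the multipliers of the barrier inequalities. The initial and unsafe conditions, evaluated at finitely many points, are chained along a path of the graph. Although each trajectory dies quickly, these chains can be arbitrarily long. We arrange for them to yield a contradiction exactly when a counter machine runs forever.

Several ingredients are standard. Counter machines were encoded in piecewise linear dynamics in, e.g., [7, 11]. Complementarity is expressed by absolute values as in [12], and our potentials are a form of the linear ranking functions of [13]. The new step is to realize these objects exactly as the barrier conditions of a nilpotent linear system.

**Outline.** Section 2 fixes the notation and the safety specification. Section 3 recalls the path-complete framework and states the graph selection problem. Section 4 proves undecidability, Section 5 proves the approximation theorem, and Section 6 concludes.

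## 2. Notations and Problem Statement

### 2.1. Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_1$ for the $\ell_1$ norm, and $|x|$ for the entrywise absolute value. Vector inequalities are entrywise, $\mathbf 1$ is the all-ones vector, and $\preceq$ is the semidefinite order. A *sign matrix* is a diagonal matrix with diagonal entries $\pm1$. We regard $\mathbb C^m$ as a real Euclidean space of dimension $2m$. The orthogonal projection onto the real line through $u$ is $\Pi_u$.

A set is *$\Sigma_1$-complete* if it is recursively enumerable and many-one equivalent to the halting problem. We use Tarski's theorem [15]: first-order sentences over the ordered field $\mathbb R$ with real algebraic coefficients are decidable.

### 2.2. Problem Definition

We consider switched linear systems
$$S:\quad x(t+1)=A_{\sigma(t)}x(t),\qquad x(t)\in\mathbb R^n,\quad \sigma(t)\in\{1,2\},$$
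under arbitrary switching. For a word $w=\sigma_0\cdots\sigma_{m-1}$ of length $|w|=m$, put $A_w=A_{\sigma_{m-1}}\cdots A_{\sigma_0}$. The empty word gives $I$. The specification of *radius* $R>1$ is
$$X_0=\{x:\|x\|\le1\},\qquad X_u=\{x:\|x\|\ge R\}.$$
Up to scaling, this is the type of specification used in the constructions and the linear experiments of [1]. The system is safe if and only if $\|A_w\|<R$ for all $w$.

## 3. Path-Complete Framework and Graph Selection

A finite graph $\mathcal G=(\mathcal V,\mathcal E)$, with $\mathcal E\subseteq\mathcal V\times\{1,2\}\times\mathcal V$, is *path-complete* if every finite word labels a path. By König's lemma, every infinite word then labels a path too.

**Definition 3.1 (Path-Complete Barrier Function [1]).** A path-complete barrier function (PCBF) for $S$ at radius $R$ consists of a path-complete graph and functions $B_v:\mathbb R^n\to\mathbb R$ such that
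$$B_v\le0\ \text{ on }X_0,\qquad B_v>0\ \text{ on }X_u\qquad(v\in\mathcal V),\tag{3.1}$$
$$B_{v'}(A_\sigma x)\le B_v(x)\qquad\big(x\in\mathbb R^n,\ (v,\sigma,v')\in\mathcal E\big).\tag{3.2}$$
It has *degree at most $D$* if every $B_v$ is a real polynomial of degree at most $D$.

A PCBF implies safety [1, Theorem 3.4], and it remains a PCBF at every larger radius. Replacing $B_v(x)$ by $\frac12(B_v(x)+B_v(-x))$ preserves (3.1) and (3.2). Hence degrees $2d$ and $2d+1$ are equally powerful.

Let $R_D(\mathcal G,S)$ be the infimum of the radii at which $\mathcal G$ carries a PCBF of degree at most $D$. Let $R_D^*(S)$ be the infimum of $R_D(\mathcal G,S)$ over all path-complete graphs. Common barrier functions correspond to the graph $\mathcal G_0$ with one node and two loops.

**Problem 3.2 (Graph Selection).** Fix $D$. Given $S$ and $R$, decide whether some path-complete graph carries a PCBF of degree at most $D$ for $S$ at radius $R$.

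## 4. Undecidability of Graph Selection

**Theorem 4.1 (Hard Instances).** Fix $d\ge1$ and let $\gamma=\cos^2(\pi/8d)<1$. There are integers $n,\nu,R\geq 2$, a $\Sigma_1$-complete set $H$ of positive integers, and an algorithm that maps each integer $a\ge1$ to a system $S_a$ on $\mathbb R^n$ with the following properties. The entries of its two matrices are real algebraic, and rational if $d=1$.

1. $A_w=0$ whenever $|w|\ge\nu$, and $\|A_w\|\le\gamma R$ for all $w$.
2. $S_a$ has a common quadratic barrier function at every radius larger than $R$, but no common barrier function of degree at most $2d+1$ at radius $R$.
3. If $a\in H$, then $S_a$ has a PCBF of degree at most $2d$ at some radius smaller than $R$.
4. If $a\notin H$, then $S_a$ has no PCBF of degree at most $2d+1$ at radius $R$, on any graph.

**Corollary 4.2.** Fix $D\ge2$, let $d=\lfloor D/2\rfloor$, and take $n,\nu,R$ as above. Consider the systems on $\mathbb R^n$ that satisfy statement 1 and have real algebraic entries (rational entries if $D\le3$).

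- (a) Problem 3.2 at radius $R$ is $\Sigma_1$-complete on this class.
- (b) No computable function of $(A_1,A_2)$ bounds the least number of nodes of such a PCBF on all instances that have one.
- (c) The set of systems in this class with $R_D^*(S)=R_D(\mathcal G_0,S)$ is not recursively enumerable.

We first reduce halting to the existence of bounded solutions of a sequence of linear inequalities. We then construct a system whose PCBFs correspond to these solutions, and prove the two directions of the correspondence.

### 4.1. Counter Machines and Potentials

Let $E,F\in\mathbb Z^{p\times k}$ have columns $E_j,F_j$ with $(E_j,F_j)\ne0$ for every $j$.

**Definition 4.3 (Potential).** Let $\Delta_0,\Delta_1,\dots$ be a finite or infinite sequence of $p\times p$ sign matrices. A *potential* for it is a sequence $\mu_0,\mu_1,\ldots\in\mathbb R^p$, with one more term in the finite case, such that
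$$E^\top\mu_{t+1}+F^\top\Delta_t\mu_t\ge\mathbf 1\qquad\text{for all }t.\tag{4.1}$$

The dual objects are the *solutions*, by which we mean sequences $\xi:\mathbb Z\to\mathbb R^k_{\ge0}$ with
$$|E\xi(t)|=|F\xi(t+1)|\qquad\text{for all }t\in\mathbb Z.\tag{4.2}$$

A counter machine has finitely many states, transitions and $\mathbb N$-valued counters. Each transition leaves one state and enters one state. It increments a counter, decrements a positive counter, or tests that a counter is zero. In each non-halting configuration exactly one transition is enabled, and no transition leaves the halting state.

Every recursively enumerable subset of $\mathbb N$ is the set of inputs on which some counter machine halts, where the input is placed in the first counter and the other counters start at zero [14]. Fix a $\Sigma_1$-complete set $H$ of positive integers and a machine that halts on input $a^2$ exactly when $a\in H$.

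Given $a$, add a *start transition* $\tau_0$. It leaves no state, enters the initial state, tests all counters for zero, and adds $a^2$ to the first counter. Write $\mathrm{inc}_l(\tau)$ and $\mathrm{dec}_l(\tau)$ for the amounts that $\tau$ adds to and subtracts from counter $l$.

The vector $\xi$ has a coordinate $f_\tau$ for each transition, including $\tau_0$, and a coordinate $c_l$ for each counter. Call the following pairs of coordinates *exclusive*:

- $\{f_\tau,f_{\tau'}\}$ for $\tau\ne\tau'$;
- $\{f_\tau,c_l\}$ when $\tau$ tests counter $l$ for zero.

For each exclusive pair $\{\alpha,\beta\}$, the vector $\xi$ has one further coordinate $s_{\alpha\beta}$. With primes denoting time $t+1$, impose
$$\sum_{\tau\text{ enters }q}f_\tau=4\sum_{\tau\text{ leaves }q}f'_\tau\qquad\text{for each state }q,\tag{4.3}$$
$$c_l+\sum_\tau \mathrm{inc}_l(\tau)f_\tau=4\Big(c'_l+\sum_\tau\mathrm{dec}_l(\tau)f'_\tau\Big)\qquad\text{for each counter }l,\tag{4.4}$$
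$$\alpha+\beta=s'_{\alpha\beta},\qquad|\alpha-\beta|=s'_{\alpha\beta}\qquad\text{for each exclusive pair}.\tag{4.5}$$

On nonnegative vectors, these equations have the form (4.2). We call the resulting $(E,F)$ the *machine pair* of $a$. Its entries lie in $\{0,\pm1,4,a^2\}$. Its size and zero pattern do not depend on $a$, and $(E_j,F_j)\neq0$ for all $j$. The columns of $E$ indexed by the $s_{\alpha\beta}$ are zero.

**Lemma 4.4.** Consider the machine pair of $a$.

- (a) If $a\notin H$, there is a nonzero solution with $\xi(t)=0$ for $t<0$ and $\xi(t)\to0$ as $t\to\infty$.
- (b) If $a\in H$, the only solution with $\|\xi(t)\|_1=O(2^{|t|})$ is zero.

*Proof.* (a) Let $\tau_0,\tau_1,\dots$ be the infinite run, beginning with the start transition and zero counters. Let $m_l(t)$ be the value of counter $l$ just before $\tau_t$. Set $\xi(t)=0$ for $t<0$. For $t\ge0$ put
$$f_{\tau_t}(t)=4^{-t},\qquad c_l(t)=4^{-t}\big(m_l(t)-\mathrm{dec}_l(\tau_t)\big),\qquad s_{\alpha\beta}(t)=\alpha(t-1)+\beta(t-1),$$
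and let the other $f_\tau(t)$ vanish. Equations (4.3) and (4.4) express the rules of the run. They also hold from $t=-1$ to $t=0$, because $\tau_0$ leaves no state and $c(0)=0$. One member of each exclusive pair vanishes at each time, which gives (4.5). The counters grow at most linearly, so $\xi(t)\to0$.

(b) By (4.5), one member of each exclusive pair vanishes at each time.

Suppose first that $f_{\tau_0}\equiv0$. Summing (4.3) over $q$ shows that $\sum_\tau f_\tau$ is divided by $4$ at each step. The growth bound as $t\to-\infty$ forces this sum to vanish identically. Then (4.4) gives $c(t)=4c(t+1)$, so $c\equiv0$ for the same reason. Now (4.5) gives $\xi\equiv0$.

Otherwise, shift and scale so that $f_{\tau_0}(0)=1$. By exclusivity, $c(0)=0$ and all other $f_\tau(0)$ vanish. We show by induction that, for each $t\ge0$:

- exactly one $f_\tau(t)$ is nonzero, and it equals $4^{-t}$;
- after $t$ steps, the machine is in the state $q$ entered by this $\tau$, with counter vector $m=4^tc(t)+\mathrm{inc}(\tau)$.

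This holds at $t=0$. If it holds at $t$, then (4.3) and exclusivity give a unique $\tau'$ with $f_{\tau'}(t+1)\neq0$. This transition leaves $q$, and $f_{\tau'}(t+1)=4^{-t-1}$. By (4.4),
$$4^{t+1}c(t+1)=m-\mathrm{dec}(\tau').$$
If $\tau'$ decrements counter $l$, nonnegativity gives $m_l\ge1$. If it tests counter $l$, exclusivity gives $m_l=0$. So $\tau'$ is enabled, and the claim holds at $t+1$. The machine therefore runs forever, contradicting $a\in H$. ∎

**Lemma 4.5.** Consider the machine pair of $a$.

- (a) If $a\notin H$, some infinite sequence of sign matrices has no bounded potential.
- (b) If $a\in H$, there is $M$ such that every finite sequence of sign matrices has a potential with values in $\mathbb Z^p\cap[-M,M]^p$.

*Proof.* (a) Take the solution from Lemma 4.4(a), delayed by one step so that $\xi(0)=0$. By (4.2), there are sign matrices with $E\xi(t)+\Delta_tF\xi(t+1)=0$. Multiplying (4.1) by $\xi(t+1)^\top$ gives
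$$\mu_{t+1}^\top E\xi(t+1)-\mu_t^\top E\xi(t)\ge\|\xi(t+1)\|_1 .$$
Hence $\mu_m^\top E\xi(m)\ge\sum_{t\le m}\|\xi(t)\|_1$ for all $m$. If $\mu$ is bounded, the left side tends to zero, which contradicts $\xi\not\equiv0$.

(b) We first find uniformly bounded real potentials. Suppose that for every $M\geq1$ some sequence $\Delta_0,\dots,\Delta_{m-1}$ has no potential in $[-M,M]^p$. By the minimax theorem, there are $\xi(1),\dots,\xi(m)\ge0$ with $\sum_t\|\xi(t)\|_1=1$ and
$$\max_{\mu_0,\dots,\mu_m\in[-M,M]^p}\ \sum_{t=0}^{m-1}\xi(t+1)^\top\big(E^\top\mu_{t+1}+F^\top\Delta_t\mu_t\big)<1 .$$
Extend $\xi$ by zero and $\Delta$ by $I$ to all of $\mathbb Z$, and put $e(t)=\|E\xi(t)+\Delta_tF\xi(t+1)\|_1$. The maximum above equals $M\sum_te(t)$.

Define
$$g(t)=\sum_{s\in\mathbb Z}2^{-|s|}\big(\|\xi(t+s)\|_1+Me(t+s)\big).$$
Then $\sum_tg(t)\le6=6\sum_t\|\xi(t)\|_1$. So some $t$ satisfies $\xi(t)\ne0$ and $g(t)\le6\|\xi(t)\|_1$. Shifting this $t$ to $0$ and rescaling gives a nonnegative sequence $\xi^M$ with
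$$\|\xi^M(0)\|_1=1,\qquad\|\xi^M(s)\|_1\le6\cdot2^{|s|},\qquad\big\||E\xi^M(s)|-|F\xi^M(s+1)|\big\|_1\le\frac{6\cdot2^{|s|}}M .$$
A pointwise subsequential limit as $M\to\infty$ is a nonzero solution, contradicting Lemma 4.4(b).

To obtain integer potentials, let $C=\max_j(\|E_j\|_1+\|F_j\|_1)$. Multiply a real potential by $1+C$ and round each entry. Rounding changes each entry of the left side of (4.1) by at most $C$. ∎

### 4.2. Construction of the System

The construction applies to any pair $(E,F)$ as at the start of Section 4.1. Fix $d\ge1$ and put $\omega=e^{i\pi/2d}$, so that $\omega^{2d}=-1$. Let $Y=(\mathbb C^p)^3$, with elements $y=(y^0,y^1,y^2)$. Write $y^{[2d]}$ for the entrywise $2d$-th power. For $c\in Y$, define the finite set
$$\Gamma(c)=\{y\in Y:\ y^{[2d]}=c\}.$$

Let $\rho_j\ge1$ be the common norm of the points of $\Gamma(F_j,E_j,0)$. Put $\hat E_j=E_j/\rho_j^{2d}$ and $\hat F_j=F_j/\rho_j^{2d}$. The sets
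$$U_j=\Gamma(0,i\hat F_j,i\hat E_j)\cup\Gamma(0,-i\hat F_j,-i\hat E_j),\qquad Z_j=\Gamma(\hat F_j,\hat E_j,0)$$
consist of unit vectors.

Choose an integer $L$ with $3/L\le\frac12(1-\cos(\pi/4d))$, and set $R=L^2$.

**Definition 4.6 (The System $S(E,F)$).** We list *phases* $\varphi=0,\dots,T-1$ in the following order. Each has a weight $W_\varphi$ and real-linear maps $\Phi_{\varphi,1},\Phi_{\varphi,2}$ on $Y$.

1. One *input phase* for each pair $(j,u)$ with $u\in U_j$. Here $W_\varphi=\Pi_u+L(I-\Pi_u)$, and both maps are $I$.
2. One *output phase* for each pair $(j,z)$ with $z\in Z_j$. Here $W_\varphi=R\,\Pi_z+L(I-\Pi_z)$, and both maps are $I$.
3. One *flip phase* for each $r\in\{1,\dots,p\}$. Here $W_\varphi=LI$ and $\Phi_{\varphi,1}=I$, while $\Phi_{\varphi,2}$ multiplies the coordinate $y^1_r$ by $\omega$.
4. One *shift phase*. Here $W_\varphi=LI$, and both maps send $(y^0,y^1,y^2)$ to $(y^1,y^2,0)$.

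The state space consists of all tuples $\mathbf y=(y_\varphi)_{\varphi=0}^{T-1}$ with $y_\varphi\in Y$, so $n=6pT$. With phases taken modulo $T$, define
$$(\Phi_\sigma\mathbf y)_{\varphi+1}=\Phi_{\varphi,\sigma}y_\varphi,\qquad W=\operatorname{diag}(W_\varphi),\qquad A_\sigma=W\Phi_\sigma W^{-1}.$$

The entries are real algebraic and computable from $(E,F)$. The number $T$ depends only on $d$ and the zero pattern of $(E,F)$.

Suppose $d=1$ and all entries of $E$ and $F$ are squares up to sign, as they are for a machine pair. Then $\omega=i$, and every point of $U_j\cup Z_j$ is a real multiple of a vector of Gaussian integers. So all the projections are rational, and so are $A_1$ and $A_2$.

**Lemma 4.7.** The system $S(E,F)$ satisfies $A_w=0$ for $|w|\ge3T$ and $\|A_w\|\le\gamma R$ for all $w$. The function $\|W^{-1}x\|^2-1$ is a common barrier function at every radius larger than $R$.

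*Proof.* In $3T$ steps every block passes through the shift phase three times, and is therefore erased. The last claim follows from $\|\Phi_\sigma\|\le1$ and $I\preceq W\preceq RI$.

The matrix $A_w$ permutes the blocks cyclically. Its norm is thus the largest norm of a block $W_{\varphi'}\Psi W_\varphi^{-1}$, where $\Psi$ is a product of phase maps and $\|\Psi\|\le1$. We have
$$W_{\varphi'}=R\,\Pi+J,\qquad W_\varphi^{-1}=\Pi'+J',\qquad\|J\|\le L,\quad\|J'\|\le1/L.$$
Here $\Pi=\Pi_z$ for an output phase and $\Pi=0$ otherwise. Likewise, $\Pi'=\Pi_u$ for an input phase and $\Pi'=0$ otherwise. Hence
$$\|W_{\varphi'}\Psi W_\varphi^{-1}\|\le R\,\|\Pi\Psi\Pi'\|+2L+1 .$$

The vector $z^{[2d]}$ is real. The vector $(\Psi u)^{[2d]}$ is purely imaginary, because every phase map preserves this property. So the arguments of nonzero entries of $z$ and $\Psi u$ differ by odd multiples of $\pi/4d$. The Cauchy–Schwarz inequality gives $|\langle z,\Psi u\rangle|\le\cos(\pi/4d)$. Therefore
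$$\|A_w\|\le R\big(\cos(\pi/4d)+3/L\big)\le\gamma R.\qquad∎$$

### 4.3. From Barrier Functions to Potentials

The barrier polynomials are not assumed to be homogeneous or convex. The following lemma extracts the coefficients that matter.

**Lemma 4.8.** Let $b$ be a real polynomial of degree at most $2d$ on $Y$. There are a real function $g$ and a vector $\ell\in\mathbb C^{3p}$ such that, for every $c\in Y$, the mean of $b$ over $\Gamma(c)$ equals
$$g(|c|)+\operatorname{Re}(\ell^\top c).$$

*Proof.* The set $\Gamma(c)$ is a single orbit of the group that multiplies each coordinate by a $2d$-th root of unity. Averaging over this group annihilates a monomial $y^\alpha\bar y^\beta$ unless $\alpha\equiv\beta\pmod{2d}$. If $\alpha=\beta$, the monomial depends only on $|c|$. If $\alpha\neq\beta$ and the monomial survives, the degree bound forces it to be the $2d$-th power of a single coordinate or of its conjugate. ∎

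**Proposition 4.9.** Suppose $S(E,F)$ has a PCBF of degree at most $2d+1$ at radius $R$, on a graph with $N$ nodes. Then every infinite sequence of sign matrices has a potential taking at most $N$ distinct values.

*Proof.* By symmetrization, we may assume that the degree is at most $2d$. Let $\eta>0$ be the minimum of $B_v(x)$ over all nodes $v$ and all $x$ with $\|x\|=R$.

Given $\Delta_0,\Delta_1,\dots$, define a switching sequence as follows. Let $\sigma(tT+\varphi)=2$ if $\varphi$ is the $r$-th flip phase and $\Delta_t[r,r]=-1$, and let $\sigma(tT+\varphi)=1$ otherwise. Choose a path $v(0),v(1),\dots$ with these labels.

For $y\in Y$, let $\beta_s(y)=B_{v(s)}(W\mathbf y)$, where $\mathbf y$ has $y$ in block $s\bmod T$ and zeros elsewhere. By (3.2),
$$\beta_{s+1}(\Phi_{s\bmod T,\sigma(s)}\,y)\le\beta_s(y).$$
Let $\varphi_0$ be the first output phase, and put $b_t=\beta_{tT+\varphi_0}$.

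The maps of the input and output phases are identities. If $\varphi<\varphi_0$ is the phase of $u$, then $\|W_\varphi u\|=1$, so $b_t(u)\le\beta_{tT+\varphi}(u)\le0$. If $\varphi\ge\varphi_0$ is the phase of $z$, then $\|W_\varphi z\|=R$, so $b_t(z)\ge\beta_{tT+\varphi}(z)\ge\eta$. Thus, for all $j$ and $t$,
$$b_t\le0\ \text{ on }U_j,\qquad b_t\ge\eta\ \text{ on }Z_j.\tag{4.6}$$
Following one full period gives
$$b_{t+1}(\Omega_ty^1,y^2,0)\le b_t(y^0,y^1,y^2),\tag{4.7}$$
where $\Omega_t$ is diagonal with entries in $\{1,\omega\}$ and $\Omega_t^{2d}=\Delta_t$.

Apply Lemma 4.8 to $b_t$, obtaining $g_t$ and $\ell_t$. Since $b_t$ depends only on the node $v(tT+\varphi_0)$, we may take $\ell_t$ to depend only on that node. Write $\operatorname{Re}\ell_t=(\lambda_t^0,\lambda_t^1,\lambda_t^2)$.

Fix $j$, and put
$$g_t^{\rm in}=g_t(0,|\hat F_j|,|\hat E_j|),\qquad g_t^{\rm out}=g_t(|\hat F_j|,|\hat E_j|,0).$$
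Average (4.6) over $U_j$ at time $t$ and over $Z_j$ at time $t+1$. The linear terms cancel between the two halves of $U_j$, so
$$g_t^{\rm in}\le0,\qquad g_{t+1}^{\rm out}+\hat F_j^\top\lambda_{t+1}^0+\hat E_j^\top\lambda_{t+1}^1\ge\eta .$$

The map in (4.7) sends $\Gamma(0,\Delta_t\hat F_j,\pm\hat E_j)$ bijectively onto $\Gamma(\hat F_j,\pm\hat E_j,0)$. Averaging (4.7) over these sets and over both signs gives
$$g_{t+1}^{\rm out}+\hat F_j^\top\lambda_{t+1}^0\le g_t^{\rm in}+\hat F_j^\top\Delta_t\lambda_t^1 .$$

The three inequalities combine to
$$\hat E_j^\top\lambda_{t+1}^1+\hat F_j^\top\Delta_t\lambda_t^1\ge\eta .$$
Since $\rho_j\ge1$, the sequence $\mu_t=\lambda_t^1/\eta$ is a potential. It takes at most $N$ values. ∎

### 4.4. From Potentials to Barrier Functions

**Proposition 4.10.** Suppose that, for some $M$, every finite sequence of sign matrices has a potential with values in $\mathbb Z^p\cap[-M,M]^p$. Then $S(E,F)$ has a PCBF of degree at most $2d$ at some radius smaller than $R$.

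*Proof.* **The graph.** A node is a tuple $\lambda=(\lambda_\varphi)_{\varphi=0}^{T-1}$, where $\lambda_\varphi=(\lambda_\varphi^0,\lambda_\varphi^1,\lambda_\varphi^2)\in\mathbb Z^{3p}\cap[-M,M]^{3p}$, such that
$$F_j^\top\lambda_\varphi^0+E_j^\top\lambda_\varphi^1\ge1\qquad\text{whenever $\varphi$ is an output phase }(j,z).\tag{4.8}$$
There is an edge $(\lambda,\sigma,\tilde\lambda)$ if $\tilde\lambda_{\varphi+1}=\lambda_\varphi$ for every $\varphi$, with two exceptions:

- If $\varphi$ is the $r$-th flip phase and $\sigma=2$, then $\tilde\lambda_{\varphi+1}$ is $\lambda_\varphi$ with the $r$-th entry of $\lambda^1_\varphi$ negated.
- At the shift phase, we require only $(\tilde\lambda_0^0,\tilde\lambda_0^1)=(\lambda_{T-1}^1,\lambda_{T-1}^2)$.

**Path-completeness.** Fix a finite word. For each residue $\kappa$ modulo $T$, the *track* $\kappa$ visits block $\kappa+s$ at time $s$. The node and edge conditions never couple different tracks, so we can label each track separately.

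Along one track, pad the word on both sides so that it consists of whole periods, with two spare periods at each end. Let $\Delta_t[r,r]=-1$ exactly when the letter read at the $r$-th flip phase of period $t$ is $2$. Take a potential $(\mu_t)$ with values in $\mathbb Z^p\cap[-M,M]^p$ for these sign matrices.

At the start of each period $t$ that meets the original word, use the label
$$(\Delta_{t-1}\mu_{t-1},\ \mu_t,\ \mu_{t+1}).$$
It satisfies (4.8) by (4.1). The flip phases change its middle component to $\Delta_t\mu_t$. The shift phase then permits $(\Delta_t\mu_t,\mu_{t+1},\mu_{t+2})$, which is the label of the next period. Doing this on every track produces a path with the given word.

**The functions.** Let $h(y)=\operatorname{Re}y^{[2d]}$, $\rho=\max_j\rho_j$ and $\theta=\frac12T^{1-d}\rho^{-2d}$. For small $\varepsilon>0$, define
$$q_\lambda(\mathbf y)=\sum_\varphi\lambda_\varphi^\top h(y_\varphi)-\theta\|\mathbf y\|^{2d},\qquad V_\lambda(\mathbf y)=\|\mathbf y\|^{2d}+\varepsilon q_\lambda(\mathbf y),$$
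and set $B_\lambda(x)=V_\lambda(W^{-1}x)-1$.

**The edge condition.** Let $y_*=y^0_{T-1}$ be the component erased by the shift. Then $\|\Phi_\sigma\mathbf y\|^2=\|\mathbf y\|^2-\|y_*\|^2$. Along an edge, the sum $\sum_\varphi\lambda_\varphi^\top h(y_\varphi)$ is preserved except for the loss of the term involving $y_*$. That term has absolute value at most $M\|y_*\|^{2d}$. Using $(s+t)^d\ge s^d+t^d$ for $s,t\geq0$, we obtain
$$V_\lambda(\mathbf y)-V_{\tilde\lambda}(\Phi_\sigma\mathbf y)\ge(1-\varepsilon\theta-\varepsilon M)\|y_*\|^{2d}\ge0$$
for $\varepsilon\le1/(\theta+M)$. This is (3.2).

**The initial and unsafe conditions.** On the unit sphere, consider the nonnegative functions
$$\psi_0(\mathbf y)=\|W\mathbf y\|^{2d}-1,\qquad \psi_u(\mathbf y)=1-R^{-2d}\|W\mathbf y\|^{2d}.$$

If $\psi_0(\mathbf y)=0$, each input block of $\mathbf y$ is a real multiple of its vector $u$, and all other blocks vanish. Since $h(u)=0$, we get $q_\lambda(\mathbf y)=-\theta<0$.

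If $\psi_u(\mathbf y)=0$, each output block equals $\alpha_\varphi z$ for its vector $z$, all other blocks vanish, and $\sum\alpha_\varphi^2=1$. Since $h(z)=(\hat F_j,\hat E_j,0)$, condition (4.8) gives
$$q_\lambda(\mathbf y)\ge\rho^{-2d}\sum_\varphi\alpha_\varphi^{2d}-\theta\ge\rho^{-2d}T^{1-d}-\theta=\theta>0 .$$

On a compact set, if $\psi\ge0$ and $q$ are continuous and $q>0$ on $\{\psi=0\}$, then $\psi+\varepsilon q>0$ for all small $\varepsilon>0$. Apply this to $(\psi_0,-q_\lambda)$ and $(\psi_u,q_\lambda)$ for each of the finitely many nodes. By homogeneity, for small $\varepsilon$,
$$R^{-2d}\|x\|^{2d}<V_\lambda(W^{-1}x)<\|x\|^{2d}\qquad(x\ne0).$$
By compactness, the first inequality persists with $R$ replaced by some $R'<R$. This gives (3.1) at radius $R'$. ∎

**Proof of Theorem 4.1.** Let $S_a=S(E,F)$ for the machine pair of $a$, and let $\nu=3T$. The numbers $n,\nu,R$ do not depend on $a$.

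Lemma 4.7 gives statement 1 and the first half of statement 2. Suppose there were a common barrier function of degree at most $2d+1$ at radius $R$. By Proposition 4.9, the sequence $I,-I,I,\dots$ would have a constant potential $\mu$. Adding two consecutive instances of (4.1) gives $E^\top\mu\ge\mathbf 1$. This is impossible because $E$ has a zero column.

Statement 3 follows from Lemma 4.5(b) and Proposition 4.10. Statement 4 follows from Lemma 4.5(a) and Proposition 4.9. ∎

**Proof of Corollary 4.2.** Path-completeness is decidable by the subset construction. For a given graph, the existence of a PCBF of degree at most $D$ is decidable by Tarski's theorem. Enumerating graphs shows that Problem 3.2 is recursively enumerable, and statements 3 and 4 reduce $H$ to it. This proves (a).

A computable bound on the number of nodes would leave finitely many graphs to test, and so would decide $H$. This proves (b).

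Statement 2 gives $R_D(\mathcal G_0,S_a)=R$. Statements 3 and 4 give $R_D^*(S_a)=R$ exactly when $a\notin H$. The complement of $H$ is not recursively enumerable, which proves (c). ∎

**Example 4.11.** Take $d=p=k=1$ and $E=1$. Then $T=14$ and $n=84$, and we may choose $L=21$, so that $R=441$.

If $F=1$, the signs $\Delta_t=-1$ force $\mu_{t+1}\ge\mu_t+1$. By Proposition 4.9, no graph carries a quadratic PCBF at radius $441$.

If $F=4$, a constant potential for alternating signs would need both $5\mu\ge1$ and $-3\mu\ge1$. So there is still no common quadratic barrier function at radius $441$. However, $\mu_t=\Delta_t$, with final term $1$, is a potential for every finite sign sequence. By Proposition 4.10, a larger graph succeeds at a radius below $441$.

**Remark 4.12.** The degree must be fixed before the instances are built. Choose an integer $m$ with $2^\nu\gamma^{2m}<1$. By statement 1, every $S_a$ has the common barrier function
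$$\sum_{|w|<\nu}\|A_wx\|^{2m}-2^\nu(\gamma R)^{2m}$$
at radius $R$. So the systems $S_a$ all have explicit safety certificates of one higher degree, and the undecidability comes entirely from the search over graphs in the prescribed template.

## 5. Approximation of the Optimal Radius

In the negative instances of Theorem 4.1, the radius $R$ equals the infimum $R^*_D(S_a)$. We now show that, for quadratic functions, any undecidability result for exponentially stable systems must rely on such instances.

**Theorem 5.1 (Approximate Graph Selection).** Suppose that
$$K=\sum_{m\ge0}\max_{|w|=m}\|A_w\|^2<\infty,$$
which holds for every system that is exponentially stable under arbitrary switching.

1. For each $\varepsilon\in(0,1]$, there is a quadratic PCBF at radius $(1+\varepsilon)R_2^*(S)$ with at most $\big(5n(K+1)^2/\varepsilon\big)^{n(n+1)/2}$ nodes.
2. One algorithm approximates $R_2^*(S)$ to any prescribed precision for all such systems with real algebraic entries. In particular, Problem 3.2 with $D=2$ can be decided for these systems at every rational radius $R\ne R_2^*(S)$.

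*Proof.* We first normalize a quadratic PCBF at radius $R$. After symmetrization, $B_v(x)=x^\top Q_vx-c_v$. For unit vectors $x$, (3.1) gives
$$x^\top Q_vx\le c_v<R^2x^\top Q_vx,$$
so $Q_v\succ0$ and $c_v>0$. Taking $x=0$ and $\|x\|\to\infty$ in (3.2) gives $c_{v'}\ge c_v$ and $A_\sigma^\top Q_{v'}A_\sigma\preceq Q_v$. Hence $P_v=Q_v/c_v$ satisfies $R^{-2}I\prec P_v\preceq I$, and $A_\sigma^\top P_{v'}A_\sigma\preceq P_v$ on every edge.

For a word $w=\sigma_0\cdots\sigma_{m-1}$, let $r(w)$ be the least $r\ge1$ for which there are symmetric matrices $P_0,\dots,P_m$ with
$$r^{-2}I\preceq P_t\preceq I,\qquad A_{\sigma_t}^\top P_{t+1}A_{\sigma_t}\preceq P_t.\tag{5.1}$$
Put $G_m=I$ and $G_t=I+A_{\sigma_t}^\top G_{t+1}A_{\sigma_t}$. Then $I\preceq G_t\preceq KI$, so the choice $P_t=G_t/K$ shows that $r^*=\sup_wr(w)\le\sqrt K$. The normalization above and path-completeness give $r^*\le R_2^*(S)$.

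Let $\delta=\varepsilon/(K+1)$. Define a graph whose nodes are the symmetric matrices $Q$ that have entries in $\frac{\delta}{n(K+1)}\mathbb Z$ and satisfy
$$(r^*)^{-2}I\prec Q\preceq(1+\varepsilon)I.$$
Include the edge $(Q,\sigma,Q')$ whenever $A_\sigma^\top Q'A_\sigma\preceq Q$. The entries of a node lie in $[-2,2]$, which gives the stated bound on the number of nodes.

Given a word, solve (5.1) with $r=r^*$. The matrices $P_t+\delta G_t$ satisfy the edge inequalities with slack $\delta I$, and they lie between $((r^*)^{-2}+\delta)I$ and $(1+\delta K)I$. Rounding their entries to the grid changes each matrix by at most $\delta/(2(K+1))$ in norm. Since $\|A_\sigma\|^2\le K$, the rounded matrices are nodes and form a path labeled by the word. So the graph is path-complete.

The functions $x^\top Qx-(1+\varepsilon)$ form a PCBF on this graph at radius $(1+\varepsilon)r^*$. Letting $\varepsilon\to0$ gives $R_2^*(S)=r^*$, and statement 1 follows.

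For statement 2, enumerate the rational radii $R>1$ together with all words and all path-complete graphs. By Tarski's theorem, we can test whether $r(w)>R$, and whether a given graph carries a quadratic PCBF at radius $R$. These tests supply lower and upper bounds on $R_2^*(S)$, starting from the trivial lower bound $1$. Both converge, since $R_2^*(S)=\sup_wr(w)$. ∎

## 6. Conclusion and Discussion

The completeness and ordering theorems of [1] cannot be extended to an algorithm that selects a suitable graph whenever one exists. For every fixed degree $D\ge2$, this already fails for two nilpotent linear modes with a fixed safety margin. By Corollary 4.2(c), there is also no effectively checkable optimality certificate that covers every case in which the common barrier function is optimal. For quadratic functions and exponentially stable systems, Theorem 5.1 locates the difficulty at a single radius.

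Some questions remain. Our dimension and nilpotency index are fixed but large, and we have not tried to minimize them. The status of Problem 3.2 in dimensions two and three, where the experiments of [1] take place, is not settled here. We also do not know whether rational matrices suffice for $D\ge4$, or what the best exponent is in Theorem 5.1.
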